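\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ps}{\mathcal{P}^*}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Ergodicity and Class-Ergodicity of Chains of Positive Maps:
Flow Criteria beyond Balanced Asymmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bolouki and Malham\'e showed that, for $l_1$-approximations of balanced
asymmetric chains of stochastic matrices, ergodicity and
class-ergodicity are decided by the flow across moving sets of agents.
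We extend both criteria to chains of unital positive maps on a matrix
algebra, such as quantum channels, with projections in place of sets.
The only hypothesis is a uniform bound on the variance that a trajectory
can dissipate. It holds for balanced asymmetric chains, for class $\Ps$,
and for chains in which only majorities are balanced. Under the same
hypothesis we obtain a convergence rate in terms of flow, with an
exponent that is optimal up to an absolute factor in the worst case, and
a necessary and sufficient condition for uniform exponential consensus.
For arbitrary chains of unital positive maps, we characterize ergodicity
by a weighted flow, through a noncommutative version of Sonin's barrier
theorem.
\end{abstract}

\section{Introduction}

A linear consensus algorithm for $s$ agents has the form
\begin{equation}
 X(n+1)=A_nX(n),\quad n\ge0,
 \label{model}
\end{equation}
with row stochastic matrices $A_n$. The same equation governs consensus
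in noncommutative spaces \cite{SSR}. There, $X(n)$ is a Hermitian
$s\times s$ matrix, and $A_n$ is a linear map that preserves positivity
and the identity. In either case, one would like to tell from the
individual steps $A_n$, without multiplying them, whether the states
converge and whether they reach agreement.

For stochastic matrices, the question goes back to \cite{DeGroot,CS}.
Touri and Nedi\'c \cite{TNback} proved that the absolute infinite flow
property is necessary for ergodicity, and sufficient for doubly
stochastic chains. Our starting point is the pair of theorems of Bolouki
and Malham\'e \cite[Theorems 1 and 2]{BM}, proved in \cite{BMproof}. They
state that an $l_1$-approximation of a balanced asymmetric chain is
ergodic exactly when it has this property, and class-ergodic exactly
when each of its islands does. The same authors later obtained such
criteria for the class $\Ps$ of \cite{TNprod}, by allowing sets of
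varying size \cite{BMds}. Their tool was Sonin's
decomposition-separation theorem \cite{Sonin}. The self-confident members
of $\Ps$ were characterized in \cite{PFT}. Rates for doubly stochastic
chains and for weakly aperiodic chains in $\Ps$ appear in
\cite{NOOT,TNback,TNprod}.

For time-varying positive maps, the known criteria use Dobrushin
coefficients of the products, or minorization conditions
\cite{Muk,GQ,Path,SB}. Cuts have been used to bound the spectral gap of a
single unital channel \cite{Temme}. We know of no earlier counterpart of
the flow theorems. Such a counterpart does not follow by applying the
classical theorems to the eigenvalues of $X(n)$. That argument controls a
smaller flow, which can be finite for an ergodic chain
(Section~\ref{quantum}).

We prove the flow theorems for positive maps under a hypothesis that we
call \emph{bounded dissipation} (Theorems~\ref{erg} and \ref{class}).
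By Theorem~\ref{classes}, they contain the discrete time criteria of
\cite{BM,BMds}. They also add to these criteria for stochastic matrices.
First, the balance inequalities of \cite{BM} are needed only for sets of
more than $s/2$ agents, which admits chains outside $\Ps$. Second, the
criterion comes with a sharp rate and with a characterization of uniform
exponential convergence, a question raised at the end of \cite{BM}. For
completely positive maps with bounded dissipation, Theorem~\ref{algebra}
describes all trajectories by a single moving subalgebra. Finally,
Theorem~\ref{general} characterizes ergodicity with no hypothesis on the
chain, at the price of weighting the flow. For stochastic matrices this
last result is contained in Sonin's work, and the new part is the
noncommutative case.

Section II introduces the notions and the basic estimates. Section III
contains the theorems and their proofs. Section IV treats known models
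and shows sharpness, and Section V concludes.

\subsection{Notations}

\begin{itemize}
\item $\M$ is the algebra of block diagonal complex $s\times s$ matrices
with a fixed block pattern, $s\ge2$. In the \emph{classical case} all
blocks have size one, and $\M$ consists of vectors indexed by
$S=\{1,\dots,s\}$.
\item $\|\cdot\|$ is the operator norm, or the norm it induces on maps,
and $\|\cdot\|_1$ is the trace norm. Projections are orthogonal.
\item For Hermitian $X$, $\sigma(X)$ is the spectrum, $\ind_{X>c}$ is the
spectral projection for $(c,\infty)$, and
$\osc X=\lambda_{\max}(X)-\lambda_{\min}(X)$. This is a seminorm, and
$\osc X\le\|X\|_1$.
\item A \emph{transition map} is a positive linear map $A:\M\to\M$ with
$AI=I$. It increases neither $\osc$ nor $\|\cdot\|$, the latter by the
Russo--Dye theorem \cite{Bhatia}. In the classical case it is a row
stochastic matrix.
\item A \emph{chain} is a sequence $(A_n)$ of transition maps, and
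$A(n,k)=A_{n-1}\cdots A_k$. A \emph{trajectory} is a sequence
$X(n)=A(n,k)X(k)$, $n\ge k$, with $X(k)$ Hermitian.
\end{itemize}

\section{Notions and Terminology}

\subsection{Ergodicity and Class-Ergodicity}

\begin{definition}
A chain is \emph{class-ergodic} if every trajectory converges. It is
\emph{ergodic} if every trajectory converges to a multiple of $I$.
\end{definition}

These are the unconditional multiple consensus and unconditional
consensus of \cite{BM}; we name them as in \cite{BMds}. Put
\[
 \tau(n,k)=\max\{\osc A(n,k)X:\ \osc X\le1\}.
\]
The intervals $[\lambda_{\min},\lambda_{\max}]$ are nested along a
trajectory. Hence ergodicity means that $\tau(n,k)\to0$ for each $k$. The
chain is \emph{uniformly exponentially ergodic} if
$\tau(n,k)\le Ce^{-\gamma(n-k)}$ for some $C,\gamma>0$ and all $n\ge k$.

\subsection{Jets and Flow}

\begin{definition}
A \emph{jet} is a sequence of projections $P(n)\in\M$, defined from some
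time on. It is \emph{proper} if $P(n)\ne0,I$ for all $n$. Its \emph{flow}
is
\begin{equation}
 \sum_n\|A_nP(n)-P(n+1)\|_1 .
 \label{flow}
\end{equation}
A chain has the \emph{infinite jet-flow property} if every proper jet has
infinite flow. It has the \emph{absolute infinite flow property} if every
proper jet of constant rank has infinite flow.
\end{definition}

In the classical case, $P(n)$ is the indicator of a set $T(n)$, and the
$n$th term of (\ref{flow}) equals
\[
 \sum_{i\in T(n+1),\,j\notin T(n)}a_{ij}(n)
 +\sum_{i\notin T(n+1),\,j\in T(n)}a_{ij}(n).
\]
The two properties are then those of \cite{BMds} and \cite{TNback}.

Let $\phi(n,k)$ be the least flow over the steps $k,\dots,n-1$ of a proper
jet. The \emph{accumulated flow} is
\[
 \Gamma(n,k)=\max\sum_{q=1}^{N}\min\{\phi(n_q,n_{q-1}),1/4\},
\]
where the maximum is over all subdivisions $k=n_0<\dots<n_N=n$.

For any sequence $Y(n)$ in $\M$, with $\xi_m=Y(m+1)-A_mY(m)$, we have
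\begin{equation}
 Y(n)=A(n,k)Y(k)+\sum_{m=k}^{n-1}A(n,m+1)\xi_m .
 \label{tele}
\end{equation}
In particular, a jet of finite flow satisfies
\begin{equation}
 \lim_{k\to\infty}\ \sup_{n\ge k}\|A(n,k)P(k)-P(n)\|=0 .
 \label{shadow}
\end{equation}

\subsection{Balanced Asymmetry, Majority Balance, and Class $\Ps$}

\begin{definition}
A chain is \emph{balanced asymmetric} with bound $M\ge1$ if
\begin{equation}
 \tr\big(P\,A_n(I-Q)\big)\le M\tr\big((I-P)\,A_nQ\big)
 \label{bal}
\end{equation}
for all $n$ and all projections $P,Q\in\M$ of equal rank. It is
\emph{majority-balanced} if (\ref{bal}) holds whenever the common rank
exceeds $s/2$.
\end{definition}

In the classical case the first notion is that of \cite{BM}.

\begin{definition}
An \emph{absolute probability sequence} is a sequence of positive linear
functionals $\pi_n$ on $\M$ with $\pi_n(I)=1$ and
$\pi_{n+1}\circ A_n=\pi_n$. The chain is in \emph{class $\Ps$} with bound
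$p>0$ if it has such a sequence with $\pi_n(Z)\ge p\tr Z$ for all $n$ and
all $Z\ge0$.
\end{definition}

As in \cite{TNapp}, $(A_n)$ is an \emph{$l_1$-approximation} of $(B_n)$ if
$\sum_n\|A_n-B_n\|<\infty$. The two chains then have the same jets of
finite flow.

\subsection{Dissipation}

For Hermitian $X$, let
\[
 \E_n(X)=\tr\big(A_n(X^2)-(A_nX)^2\big).
\]
This quadratic form is nonnegative (Kadison's inequality, also recovered
in Lemma~\ref{res}), and it is unchanged when a multiple of $I$ is added
to $X$. In the classical case it equals
$\sum_{i,j}a_{ij}(n)(X_j-(A_nX)_i)^2$.

\begin{definition}
A chain has \emph{bounded dissipation} with constant $K\ge1$ if every
trajectory, from every starting time $k$, satisfies
\begin{equation}
 \sum_{n\ge k}\E_n(X(n))\le K\,(\osc X(k))^2 .
 \label{diss}
\end{equation}
\end{definition}

The next lemma is the main tool. It bounds the full trace norm in
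(\ref{flow}) linearly in the dissipation. The identity in its proof is an
explicit form of Choi's inequality for the inverse \cite{Bhatia}.

\begin{lemma}\label{res}
Let $X$ be Hermitian, $A=A_n$ and $Y=AX$. There are numbers $w(x,y)\ge0$,
indexed by $x\in\sigma(X)$ and $y\in\sigma(Y)$, whose sum is $\E_n(X)$,
with the following property. For complex $z$ and real $c$ outside both
spectra,
\begin{align}
 \|A((X-z)^{-1})-(Y-z)^{-1}\|_1
 &\le\sum_{x,y}\frac{w(x,y)}{|x-z||y-z|^2},\label{resb}\\
 \|A\ind_{X>c}-\ind_{Y>c}\|_1
 &\le\sum_{x,y}\frac{w(x,y)}{2|x-c||y-c|}.\label{cutb}
\end{align}
Moreover, $A((X-z)^{-1})\ge(Y-z)^{-1}$ for real $z<\lambda_{\min}(X)$.
\end{lemma}

\begin{IEEEproof}
Write the spectral decompositions as $X=\sum_xxQ_x$ and $Y=\sum_yyQ'_y$.
The matrices $F_x=AQ_x\ge0$ satisfy $\sum F_x=I$ and $\sum xF_x=Y$. Put
\[
 W_x=(x-Y)F_x(x-Y),\qquad w(x,y)=\tr(Q'_yW_x).
\]
Then $W_x\ge0$ and $\sum_xW_x=A(X^2)-Y^2$, so the numbers $w(x,y)$ are
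nonnegative and have the stated sum.

Let $R=(Y-z)^{-1}$. Since $R(x-Y)=(x-z)R-I$,
\[
 \frac{RW_xR}{x-z}=(x-z)RF_xR-RF_x-F_xR+\frac{F_x}{x-z}.
\]
Summing over $x$ gives
\begin{equation}
 A((X-z)^{-1})-R=\sum_x\frac{RW_xR}{x-z}.
 \label{ident}
\end{equation}
This proves the last assertion. As $R$ is normal, the Cauchy--Schwarz
inequality for the factors $RW_x^{1/2}$ and $W_x^{1/2}R$ gives
\[
 \|RW_xR\|_1\le\tr(R^*RW_x)=\sum_y\frac{w(x,y)}{|y-z|^2},
\]
and (\ref{resb}) follows. Finally,
\[
 \ind_{X>c}=\frac I2+\lim_{T\to\infty}\frac1{2\pi}
 \int_{-T}^T(X-c-\ii t)^{-1}dt,
\]
and likewise for $Y$. Integrate (\ref{resb}) along $z=c+\ii t$, using
$|x-z|\ge|x-c|$ and $\int|y-z|^{-2}dt=\pi/|y-c|$. This gives
(\ref{cutb}).
\end{IEEEproof}

\begin{lemma}\label{pseudo}
Assume (\ref{diss}). If $Y(n)$ are Hermitian and
$\sum_{n\ge k}\|A_nY(n)-Y(n+1)\|\le\eta$, then
\[
 \sum_{n\ge k}\E_n(Y(n))\le K(\osc Y(k)+2\eta)^2 .
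\]
\end{lemma}

\begin{IEEEproof}
The square root of the left side is a seminorm on Hermitian sequences. By
(\ref{tele}), $Y$ is a sum of trajectories, each extended by zero before
its starting time. Apply the triangle inequality, (\ref{diss}), and
$\osc\xi_m\le2\|\xi_m\|$.
\end{IEEEproof}

\section{Main Theorems}

\subsection{Ergodicity Results}

\begin{theorem}\label{erg}
Let $(A_n)$ have bounded dissipation with constant $K$. Then, for all
$n>k$,
\begin{equation}
 1-\phi(n,k)\le\tau(n,k)\le
 \exp\Big(1-\frac{\Gamma(n,k)}{1000\,sK}\Big).
 \label{rate}
\end{equation}
The chain is ergodic if and only if it has the infinite jet-flow
property. It is uniformly exponentially ergodic if and only if
$\inf_k\phi(k+L,k)>0$ for some $L$.
\end{theorem}

\begin{IEEEproof}
Apply $\osc$ to (\ref{tele}) for a proper jet attaining $\phi(n,k)$. This
gives $1\le\tau(n,k)+\phi(n,k)$, the lower bound.

For the upper bound, take a trajectory starting at $k$, and put
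$D=\osc X(n)$ and $E=\sum_{m=k}^{n-1}\E_m(X(m))$. We first show that
\begin{equation}
 E\ge\frac{D^2}{128\,s}\min\{\phi(n,k),1/4\}.
 \label{window}
\end{equation}
As in \cite{NOOT}, we use many cuts at once.

Assume $D>0$ and let $h=D/(8s)$. Divide the interval spanned by
$\sigma(X(n))$ into $2s$ open cells of length $4h$. Choose $s$ cells that
contain no eigenvalue of $X(k)$, and let $c$ range over their centers.
With $z_c=c+\ii h$ and the numbers $w_m$ of Lemma~\ref{res} at step $m$,
put
\[
 E_c=\sum_{m=k}^{n-1}\sum_{x,y}\frac{w_m(x,y)}{|x-z_c||y-z_c|}.
\]
The sum of a nonnegative unimodal function over a lattice is at most its
maximum plus its integral divided by the spacing. Hence
$\sum_c|x-z_c|^{-2}\le(1+\pi/4)/h^2$ for every real $x$. By
Cauchy--Schwarz,
\begin{equation}
 \sum_cE_c\le2E/h^2 .
 \label{sumE}
\end{equation}
We bound each $E_c$ from below.

Case I. Suppose that $\dist(c,\sigma(X(m)))\ge h$ for all $k\le m\le n$.
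The projections $\ind_{X(m)>c}$ differ from $0$ and $I$, because the
spectral intervals are nested. All eigenvalues involved satisfy
$|x-z_c|\le\sqrt2\,|x-c|$. So (\ref{cutb}) gives $\phi(n,k)\le E_c$.

Case II. Suppose that $\dist(c,\sigma(X(m)))<h$ for some such $m$. Put
$R(j)=h(X(j)-z_c)^{-1}$. Then $\|R(k)\|\le1/\sqrt5$ and
$\|R(m)\|>1/\sqrt2$. Since $h\le|y-z_c|$, inequality (\ref{resb}) gives
$\sum_{j=k}^{n-1}\|A_jR(j)-R(j+1)\|\le E_c$. By (\ref{tele}),
$E_c\ge1/\sqrt2-1/\sqrt5>1/4$.

There are $s$ centers, so (\ref{sumE}) yields (\ref{window}).

Now sum (\ref{window}) over the intervals of a subdivision. Since $\osc$
does not increase along a trajectory, (\ref{diss}) gives
\begin{equation}
 \tau(n,k)^2\,\Gamma(n,k)\le128\,sK .
 \label{poly}
\end{equation}
Take a subdivision attaining $\Gamma(n,k)$. Group its intervals
consecutively, closing a group as soon as its terms add up to at least
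$128e^2sK$. Every group, including a last incomplete one, has total less
than $1000\,sK$. So at least $\Gamma(n,k)/(1000\,sK)-1$ groups are
complete. By (\ref{poly}), each of them contracts $\osc$ by the factor
$1/e$. This proves (\ref{rate}).

If a proper jet has finite flow, then for some $k$ we have
$\phi(n,k)\le1/2$ for all $n$, and the chain is not ergodic. Conversely,
assume the infinite jet-flow property. Then $\phi(n,k)\to\infty$ for
every $k$. Otherwise, since the projections other than $0,I$ form a
compact set, a diagonal subsequence of minimizing jets would converge to
a proper jet of finite flow. Hence $\Gamma(n,k)\to\infty$, and the chain
is ergodic.

If $\inf_k\phi(k+L,k)>0$, then $\Gamma(n,k)$ grows linearly in $n-k$,
uniformly in $k$, and (\ref{rate}) gives uniform exponential ergodicity.
Conversely, the latter gives an $L$ with $\tau(k+L,k)\le1/2$ for all $k$,
and then $\phi(k+L,k)\ge1/2$.
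\end{IEEEproof}

We next identify chains to which Theorem~\ref{erg} applies. Part (d)
contains \cite[Theorem 1]{BM}.

\begin{theorem}\label{classes}
(a) A chain in $\Ps$ with bound $p$ has bounded dissipation with $K=1/p$.

(b) A majority-balanced chain with bound $M$ has bounded dissipation with
$K=s^2M^{\nu}$, where $\nu=\lfloor(s-1)/2\rfloor$.

(c) Bounded dissipation is preserved by $l_1$-approximation.

(d) For an $l_1$-approximation of a majority-balanced chain, every jet of
finite flow has eventually constant rank. Such a chain is ergodic if and
only if it has the absolute infinite flow property.
\end{theorem}

\begin{IEEEproof}
To check (\ref{diss}), we may assume that $\osc X(k)=1$ and
$0\le X(n)\le I$.

(a) We use the quadratic comparison function of \cite{TNprod}. Since
$A_n(X^2)\ge(A_nX)^2$,
\[
 p\,\E_n(X(n))\le\pi_n(X(n)^2)-\pi_{n+1}(X(n+1)^2),
\]
and the right sides add up to at most $1$.

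(b) Write $X(n)=\sum_iz_i(n)Q_i(n)$, with $z_1\le\dots\le z_s$ and
mutually orthogonal rank one projections $Q_i(n)\in\M$. As in
\cite{Temme}, passing to eigenbases produces a stochastic matrix,
\[
 b_{ij}=\tr\big(Q_i(n+1)\,A_nQ_j(n)\big),
\]
and $z_i(n+1)=\sum_jb_{ij}z_j(n)$. Suppressing $n$, put
\[
 g_r=z_{r+1}-z_r,\quad u_r=\sum_{i\le r<j}b_{ij},\quad
 d_r=\sum_{j\le r<i}b_{ij}.
\]
Apply (\ref{bal}) to $\sum_{i>r}Q_i(n+1)$ and $\sum_{j>r}Q_j(n)$. This
gives $d_r\le Mu_r$ for $r<s/2$.

We now use the weighted partial sums of \cite{HT,BMproof}. Fix
$r\le\lceil s/2\rceil$. Let $\omega_i=M^{r-i}$ for $i\le r$ and
$\omega_i=0$ otherwise, and let $L_r=\sum_i\omega_iz_i$. As the weights
are nonincreasing,
\begin{align*}
 L_r(n+1)-L_r(n)&=\sum_{i,j}\omega_ib_{ij}(z_j-z_i)\\
 &\ge\sum_lg_l(\omega_lu_l-\omega_{l+1}d_l)\ge g_ru_r .
\end{align*}
So $L_r(n)$ converges, and $\sum_ng_ru_r\le rM^{r-1}$. The same argument
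applies to $-X$, with $g_{s-r}$ and $d_{s-r}$ in place of $g_r$ and
$u_r$. It follows that every $z_i(n)$ converges, and that
\[
 \sum_ng_r(u_r+d_r)\le sM^\nu,\qquad 1\le r<s .
\]
Indeed, for $r<s/2$ we use $d_r\le Mu_r$, for $r>s/2$ we use $-X$, and for
$r=s/2$ we add the bounds for $X$ and $-X$.

Finally, $\E_n(X(n))$ is the sum over $i$ of the variance of $(z_j)$ under
the $i$th row of $(b_{ij})$. Therefore
\[
 \E_n(X(n))\le\sum_{i,j}b_{ij}(z_j-z_i)^2\le\sum_rg_r(u_r+d_r),
\]
and (b) follows.

(c) Let $(B_n)$ have constant $K$, and let $\delta=\sum\|A_n-B_n\|$. By
Lemma~\ref{pseudo}, the dissipation of $(B_n)$ along a normalized
trajectory of $(A_n)$ is at most $K(1+2\delta)^2$. At step $n$ the
dissipations of the two chains differ by at most $3s\|A_n-B_n\|$. So
$(A_n)$ has constant $K(1+2\delta)^2+3s\delta$.

(d) For the first claim we may assume that the chain itself is
majority-balanced. By (\ref{shadow}), a jet of finite flow eventually
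stays within $1/4$ of some trajectory. The ordered eigenvalues of that
trajectory converge, as shown in (b). By Weyl's inequality, each ordered
eigenvalue of $P(n)$, being $0$ or $1$, is eventually constant. The second
claim now follows from (b), (c) and Theorem~\ref{erg}.
\end{IEEEproof}

\subsection{Class-Ergodicity Results}

\begin{theorem}\label{class}
Let $(A_n)$ have bounded dissipation. For every trajectory there are real
numbers $\lambda_1,\dots,\lambda_t$ and mutually orthogonal jets
$P_1,\dots,P_t$ of finite flow, with sum $I$, such that
\begin{equation}
 X(n)-\sum_a\lambda_aP_a(n)\to0 .
 \label{decomp}
\end{equation}
The chain is class-ergodic if and only if every jet of finite flow
converges.
\end{theorem}

\begin{IEEEproof}
For real $c$, let
\[
 \rho_n=\|(X(n)-c-\ii)^{-1}\|
 =\big(1+\dist(c,\sigma(X(n)))^2\big)^{-1/2}.
\]
By (\ref{resb}), $\rho_{n+1}\le\rho_n+\E_n(X(n))$, so $\rho_n$ converges.
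Thus the bounded sequence $\dist(c,\sigma(X(n)))$ converges for every
$c$. All subsequential Hausdorff limits of $\sigma(X(n))$ therefore have
the same distance function. Hence $\sigma(X(n))$ converges to a set
$\{\lambda_1,\dots,\lambda_t\}$ with $t\le s$.

For $c$ outside this set, (\ref{cutb}) and (\ref{diss}) show that the jet
$\ind_{X(n)>c}$ has finite flow. For large $n$, let $P_a(n)$ be the
spectral projection of $X(n)$ for the eigenvalues near $\lambda_a$. It is
a difference of two such jets, so it has finite flow, and (\ref{decomp})
holds.

If all jets of finite flow converge, then so does every trajectory, by
(\ref{decomp}). If all trajectories converge, then every jet of finite
flow is a Cauchy sequence, by (\ref{shadow}).
\end{IEEEproof}

In the classical case, the \emph{islands} are the components of the graph
that joins $i$ and $j$ when $\sum_n(a_{ij}(n)+a_{ji}(n))=\infty$. For the
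chains of \cite{BM}, these are the islands used there
\cite[Proposition 2]{BMproof}. A flow property holds \emph{over} an island
$J$ if it holds for jets of nonempty proper subsets of $J$. It does not
matter whether complements are taken in $J$ or in $S$, since the constant
jet $J$ has finite flow. The following contains
\cite[Theorems 2 and 3]{BM} and the criterion of \cite[Theorem 4]{BMds}.

\begin{corollary}\label{isl}
A chain of stochastic matrices with bounded dissipation is class-ergodic
if and only if the infinite jet-flow property holds over each island. For
$l_1$-approximations of majority-balanced chains, the absolute infinite
flow property may be used instead. A chain of stochastic matrices with
bounded dissipation and $\liminf_n\min_ia_{ii}(n)>0$ is always
class-ergodic.
\end{corollary}

\begin{IEEEproof}
A jet of nonempty proper subsets of an island $J$ with finite flow cannot
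be eventually constant, because $J$ is connected. By Theorem~\ref{class},
the condition is necessary.

Assume the condition, and let $T(n)$ have finite flow. Then so do
$J\cap T(n)$ and $J\setminus T(n)$. A step from an empty set to a nonempty
one has flow at least $1$. So for large $n$, once one of these two sets is
empty, it stays empty. By the condition, they cannot both be nonempty for
all large $n$. Hence $T(n)$ is eventually constant, and
Theorem~\ref{class} applies.

The second claim follows from Theorem~\ref{classes}(d). For the third,
each change of a jet costs at least one diagonal entry, so jets of finite
flow are eventually constant.
\end{IEEEproof}

For completely positive maps, one decomposition serves all trajectories.
This is a time-varying counterpart of the asymptotic structure of a
single channel; see \cite{AFK}.

\begin{theorem}\label{algebra}
Let $(A_n)$ be a chain of completely positive maps with bounded
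dissipation. There are a unital $*$-subalgebra $\B\subset\M$ and, for
large $n$, injective unital $*$-homomorphisms $\iota_n:\B\to\M$ such that
\[
 \sum_n\|A_n\circ\iota_n-\iota_{n+1}\|<\infty,
\]
and every trajectory satisfies $X(n)-\iota_n(b)\to0$ for a unique
$b\in\B$.
\end{theorem}

\begin{IEEEproof}
Let $\Y$ be the space of sequences in $\M$ with
$\sum\|A_nY(n)-Y(n+1)\|<\infty$, where finitely many terms are ignored. It
contains the trajectories and is closed under adjoints. For $Y\in\Y$ the
norms $\|Y(n)\|$ converge, since their increases are summable.

By Stinespring's theorem \cite{Bhatia}, $A_nZ=U^*\varrho(Z)U$ for an
isometry $U$ and a unital $*$-representation $\varrho$. Put
$\Delta(Z)=(I-UU^*)\varrho(Z)U$. For Hermitian $Y$ and $Z$,
\[
 A_n(YZ)-(A_nY)(A_nZ)=\Delta(Y)^*\Delta(Z),
\]
which has norm at most $\sqrt{\E_n(Y)\E_n(Z)}$. By Lemma~\ref{pseudo},
$\Y$ is therefore closed under termwise products.

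Next, let $Y\in\Y$ be Hermitian, and let $f$ be holomorphic near a compact
set containing $\sigma(Y(n))$ for all large $n$. Then $f(Y)\in\Y$. Indeed,
on a fixed contour around that set, (\ref{resb}) and the resolvent
identity bound $\|A_n((Y(n)-z)^{-1})-(Y(n+1)-z)^{-1}\|$, for large $n$, by
a constant times $\E_n(Y(n))+\|A_nY(n)-Y(n+1)\|$. Cauchy's formula gives
the claim.

Let $\theta(Y)$ be the limit of $Y(n)$ along a fixed free ultrafilter.
Then $\theta$ is a unital $*$-homomorphism from $\Y$ onto a subalgebra
$\B$. Since $\|Y(n)\|$ converges, $\theta(Y)=0$ exactly when $Y(n)\to0$.

We lift a system of matrix units $e_{ab}$ of $\B$ by the standard method
\cite{Dav}. Number the diagonal units $1,\dots,t$, and choose a Hermitian
$H\in\Y$ with $\theta(H)=\sum_aa\,e_{aa}$. Then $\prod_a(H(n)-a)\to0$. So
the spectral projections $P_a(n)$ of $H(n)$ near $a$ belong to $\Y$, have
sum $I$, and satisfy $\theta(P_a)=e_{aa}$. In each simple summand of $\B$
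fix an index $o$. For each index $a$ of that summand, choose $Z\in\Y$ with
$\theta(Z)=e_{ao}$, and put
\[
 W=P_aZP_o,\qquad U_a=W(W^*W+I-P_o)^{-1/2}.
\]
The matrix in parentheses tends to $I$. Hence $U_a\in\Y$,
$\theta(U_a)=e_{ao}$, and $U_a^*U_a=P_o$ for large $n$. The projection
$P_a-U_aU_a^*$ tends to zero, so it is eventually zero.

Thus $\iota_n(e_{ab})=U_a(n)U_b(n)^*$ defines unital $*$-homomorphisms.
They are injective for large $n$, because $\|P_a(n)\|\to1$. For $b\in\B$,
the sequence $(\iota_n(b))$ lies in $\Y$, and $\theta$ maps it to $b$. Both
claims follow, with $b=\theta(X)$.
\end{IEEEproof}

\subsection{Ergodicity of Arbitrary Chains}

Without a hypothesis on the chain, infinite jet-flow does not imply
ergodicity \cite{BMds}, so the flow must be weighted. For an absolute
probability sequence $\pi$ and Hermitian $Z$, put
\[
 \|Z\|_{\pi_n}=\inf\{\pi_n(H):\ H\in\M,\ -H\le Z\le H\}.
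\]
This is a seminorm, equal to $\sum_i\pi_{n,i}|Z_i|$ in the classical case.
Directly from the definition, $|\pi_n(Z)|\le\|Z\|_{\pi_n}\le\|Z\|$, with
equality on the left for $Z\ge0$, and
\begin{equation}
 \|A_nZ\|_{\pi_{n+1}}\le\|Z\|_{\pi_n}.
 \label{contr}
\end{equation}

\begin{definition}
The \emph{$\pi$-flow} of a jet is
$\sum_n\|A_nP(n)-P(n+1)\|_{\pi_{n+1}}$. The jet is \emph{$\pi$-proper} if
\[
 \liminf_{n\to\infty}\ \inf_{c\in\mathbb R}\|P(n)-cI\|_{\pi_n}>0 .
\]
\end{definition}

In the classical case, a jet is $\pi$-proper when its mass eventually
stays away from $0$ and $1$.

\begin{theorem}\label{general}
Let $(A_n)$ be any chain.

(a) For every absolute probability sequence $\pi$, every trajectory, and
every nonempty open interval, there are numbers $c_n$ in that interval
such that the jet $\ind_{X(n)>c_n}$ has finite $\pi$-flow.

(b) The chain is ergodic if and only if, for every absolute probability
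sequence $\pi$, every $\pi$-proper jet has infinite $\pi$-flow.
\end{theorem}

In the classical case the numbers $c_n$ are Sonin's barriers
\cite{Sonin}. The bounds of Lemma~\ref{res} rely on the trace and are not
available for $\pi_n$. We use the sign in (\ref{ident}) instead.

\begin{lemma}\label{smooth}
For every absolute probability sequence, every trajectory, and every
smooth $f:\mathbb R\to\mathbb R$,
\[
 \sum_n\|A_nf(X(n))-f(X(n+1))\|_{\pi_{n+1}}<\infty .
\]
\end{lemma}

\begin{IEEEproof}
After an affine change, assume $0\le X(n)\le I$. For $1\le l\le2s$, let
$r_l(x)=1/(x+l)$ and
\[
 N_l(n)=A_nr_l(X(n))-r_l(X(n+1)).
\]
By Lemma~\ref{res}, $N_l(n)\ge0$. So the series
$\sum_n\|N_l(n)\|_{\pi_{n+1}}=\sum_n\pi_{n+1}(N_l(n))$ telescopes and is at
most $1$.

Let $q(x)=\prod_l(x+l)$. The set $\sigma(X(n))\cup\sigma(X(n+1))$ has at
most $2s$ points. Let $\chi_n$ be the Lagrange polynomial interpolating
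$fq$ on it. Its Newton coefficients are divided differences of $fq$ on
$[0,1]$, so they are bounded in terms of the derivatives of $fq$,
independently of $n$. Since $\deg\chi_n<2s$, partial fractions give
$\chi_n/q=\sum_l\gamma_l(n)r_l$, with bounded coefficients
$\gamma_l(n)=\chi_n(-l)/q'(-l)$. This function equals $f$ on both spectra.
Hence
\[
 A_nf(X(n))-f(X(n+1))=\sum_l\gamma_l(n)N_l(n),
\]
and the lemma follows.
\end{IEEEproof}

The next lemma moves a threshold out of the way of the eigenvalues. Its
recursion is in the spirit of layered graph traversal \cite{Fiat}.

\begin{lemma}\label{evade}
Consider sites $1,\dots,(r+1)!$ during a finite or infinite interval of
times. At each time $n$, at most $r$ sites are occupied, and site $l$ has a
mass $m_l(n)\ge0$, which is zero if $l$ is unoccupied. Let
$v_n=\sum_l|m_l(n+1)-m_l(n)|$. Let a move from $l_n$ to $l_{n+1}$ cost the
total mass at time $n+1$ of the sites between them, ends included. Then
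one can choose sites $l_n$, unoccupied at time $n$, at total cost at most
$r\sum_nv_n$.
\end{lemma}

\begin{IEEEproof}
The case $r=0$ is clear. For $r\ge1$, divide the sites into $r+1$ blocks
of $r!$ consecutive sites, and proceed in phases. A phase starting at time
$u$ selects a block that has no occupied site at that time. Let $u'>u$ be
the first time, possibly infinite, at which this block has $r$ occupied
sites. Before $u'$ we stay in the block, at cost at most
$(r-1)\sum_{u\le n<u'}v_n$, by induction.

At time $u'$ all the mass lies in the block, which had none at time $u$.
So the total mass is at most $\sum_{u\le n<u'}v_n$. This bounds the cost of
moving to the first site of the next phase, which starts at $u'$. Summing
over the phases completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{general}]
(a) Let $L=(2s+1)!$, and choose $t_0<\dots<t_{L+1}$ in the interval. For
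$0\le l\le L$, choose a smooth $f_l:\mathbb R\to[0,1]$ equal to $0$ on
$(-\infty,t_l]$ and to $1$ on $[t_{l+1},\infty)$. Call
$l\in\{1,\dots,L\}$ occupied at time $n$ if $\sigma(X(n))$ meets
$(t_{l-1},t_{l+1})$. At most $2s$ sites are occupied. The masses
\[
 m_l(n)=\pi_n\big((f_{l-1}-f_l)(X(n))\big)
\]
are nonnegative and vanish at unoccupied sites. By Lemma~\ref{smooth},
$\sum v_n<\infty$.

Take $l_n$ from Lemma~\ref{evade} and put $c_n=t_{l_n}$. Then
$P(n)=\ind_{X(n)>c_n}$ equals $f_{l_n}(X(n))$, and
\begin{align*}
 A_nP(n)-P(n+1)={}&\big[A_nf_{l_n}(X(n))-f_{l_n}(X(n+1))\big]\\
 &+(f_{l_n}-f_{l_{n+1}})(X(n+1)).
\end{align*}
The seminorms of the first terms are summable by Lemma~\ref{smooth}, as
there are finitely many functions $f_l$. The second term is positive or
negative semidefinite, and its seminorm is at most the cost of the move.
This proves (a).

(b) Suppose the chain is ergodic, and let a jet have finite $\pi$-flow,
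with tail $\eta_k$ from time $k$. We have $A(n,k)P(k)\to\mu_kI$ for some
real $\mu_k$. By (\ref{tele}) and (\ref{contr}),
$\limsup_n\|P(n)-\mu_kI\|_{\pi_n}\le\eta_k$. Since $\eta_k\to0$, the jet
is not $\pi$-proper.

Suppose the chain is not ergodic. Then some trajectory has
$\lambda_{\min}(X(n))\uparrow\alpha$ and
$\lambda_{\max}(X(n))\downarrow\beta$ with $\alpha<\beta$. Let
$\psi_N(Z)=v^*Zv$, where $v$ is a unit eigenvector for
$\lambda_{\min}(X(N))$. Along a diagonal subsequence $N\to\infty$, the
functionals $\psi_N\circ A(N,n)$ converge for each $n$. The limits form an
absolute probability sequence $\pi'$ with $\pi'_n(X(n))=\alpha$. In the
same way we obtain $\pi''$ with $\pi''_n(X(n))=\beta$.

Apply (a) to $\pi=(\pi'+\pi'')/2$ and the interval
$(\alpha+\delta,\beta-\delta)$, where $\delta=(\beta-\alpha)/3$. The
resulting jet has finite $\pi$-flow, and
$\delta P(n)\le X(n)-\lambda_{\min}(X(n))I$. Hence $\pi'_n(P(n))\to0$, and
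similarly $\pi''_n(P(n))\to1$. For every real $c$,
\[
 \|P(n)-cI\|_{\pi_n}\ge\tfrac12\big(\pi''_n(P(n))-\pi'_n(P(n))\big),
\]
and the right side tends to $1/2$. So the jet is $\pi$-proper.
\end{IEEEproof}

\section{Relationship to Known Models}

\subsection{The JLM Model with One-Way Links}

In the model of \cite{JLM}, each agent takes the mean of its own state and
those of its neighbors. With symmetric links the chain is class-ergodic
\cite{BM}. Allow one-way links, and assume only the following at each
time: if $|T|<s/2$ and some agent outside $T$ has a neighbor in $T$, then
some member of $T$ has a neighbor outside $T$.

Such a chain is majority-balanced with $M=s^2$. Indeed, all positive
entries are at least $1/s$, and the left side of (\ref{bal}) is at most
$s$. For $P\ne Q$ the right side includes a diagonal entry, and for $P=Q$
the assumption applies. By Corollary~\ref{isl}, the chain is
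class-ergodic.

These chains need not be covered by \cite{BM,BMds}. For example, let agent
$1$ always average over $S$, and all other agents over $S\setminus\{1\}$.
Every $l_1$-approximation violates balanced asymmetry at the set $\{1\}$.
Its absolute probability sequences satisfy
$\pi_{n,1}\le\pi_{n+1,1}/s+o(1)$, so $\pi_{n,1}\to0$ and it is not in
$\Ps$.

\begin{remark}
For $s\ge3$, the threshold $s/2$ in the definition of majority balance
cannot be raised to $s/2+1$. Let two disjoint groups of
$\nu=\lfloor(s-1)/2\rfloor$ agents each average within their own group,
and let the remaining agents average over $S$. This chain has the infinite
jet-flow property and is not ergodic. Every nonempty set without outside
neighbors has at least $\nu$ members. So (\ref{bal}) holds for all ranks
above $s-\nu=\lfloor s/2\rfloor+1$.
\end{remark}

\subsection{Reversible Averaging on a Path}

We show that, for all $K\ge s\ge3$, the number $1000$ in (\ref{rate})
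cannot be replaced by one below $16$, even in the classical case. Put
$p=1/K$. Let $\pi_i=p$ for $1<i<s$, and $\pi_1=\pi_s=(1-(s-2)p)/2$. Take
the constant chain with $a_{ij}=p/(4\pi_i)$ for $|i-j|=1$ and the
remaining weight on the diagonal. It is reversible with respect to $\pi$,
and it has bounded dissipation with constant $K$ by
Theorem~\ref{classes}(a). Each step of a proper jet has flow at least
$1/4$, so $\Gamma(n,0)=n/4$.

The vector $X_i=i$ has Dirichlet form $(s-1)p/4$. Its variance under $\pi$
is at least $(s^2-1)/12$, because $\pi$ is a mixture of the uniform laws
on $S$ and on $\{1,s\}$. So the spectral gap is at most $3p/(s+1)\le1/4$,
and
\[
 \tau(n,0)\ge\Big(1-\frac{3p}{s+1}\Big)^n
 \ge\exp\Big(-\frac{16\,\Gamma(n,0)}{sK}\Big).
\]

\subsection{Doubly Stochastic Chains and Unital Quantum Channels}
\label{quantum}

Suppose that every $A_n$ preserves the trace. This covers doubly
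stochastic matrices, among them the Cucker--Smale chains treated in
\cite{BM}, and unital quantum channels. The chain is balanced asymmetric
with $M=1$ and lies in $\Ps$ with $p=1/s$. Theorems~\ref{erg} and
\ref{classes} give the following.

\begin{corollary}
A chain of trace-preserving transition maps drives every density matrix
in $\M$ to $I/s$, from every starting time, if and only if it has the
absolute infinite flow property. For every such chain,
$\tau(n,k)\le\exp(1-\Gamma(n,k)/(1000\,s^2))$.
\end{corollary}

Here only jets of constant rank matter for $\Gamma$, since a change of
rank has flow at least $1$.

\begin{remark}
The classical flow of the matrices $(b_{ij})$ in the proof of
Theorem~\ref{classes} has the form
\begin{align*}
 \sum_n\Big[&\tr\big(P(n+1)\,A_n(I-P(n))\big)\\
 &+\tr\big((I-P(n+1))\,A_nP(n)\big)\Big].
\end{align*}
This sum cannot replace (\ref{flow}). Take rank one projections $Q_0,Q_1$
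on $\mathbb C^2$ with $\tr(Q_0Q_1)=1/2$. At time $n=2^j$, let
$A_nX=QXQ+(I-Q)X(I-Q)$ with $Q=Q_{j\bmod2}$. At other times let $A_n$ be
the identity. Two consecutive measurements send every $X$ to a multiple of
$I$, so the chain is ergodic. Now let $P(2^j)=Q_{j\bmod2}$, and let $P(n)$
rotate in equal steps between these times. The $j$th stretch contributes
$2^{j+1}\sin^2(2^{-j}\pi/4)$ to the sum, which is therefore finite.
\end{remark}

\section{Concluding Remarks}

The flow criteria of Bolouki and Malham\'e need neither commutativity nor
the full set of balance inequalities. Under bounded dissipation, the jets
of finite flow decide both ergodicity and class-ergodicity, and the flow
over finite windows controls the rate of consensus. For arbitrary chains,
a weighted flow decides ergodicity.

We have not characterized class-ergodicity for arbitrary chains. Agents of
vanishing mass can oscillate without affecting any weighted flow, so a
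further condition is needed. A rate of convergence to multiple consensus
is also left open.

\end{document}
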